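\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{latexsym,amssymb,amsmath}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\begin{document}
\title{Conditions for a Unique Equilibrium in a Many-Server Service System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2021, Fackrell, Li, Taylor and Wang studied two strategic servers who decide, without communicating, whether to pay a cost to be available for a job that benefits them both. They proved that the Nash equilibrium is unique when the costs are equal and the success probabilities are independent and uniform. Work on auctions with participation costs extends this to certain larger systems with one job and independent types.

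In this paper we prove that the equilibrium exists and is unique for any number of servers with different distributions and different costs. The servers may be matched to many channels under a matroid constraint, and they may hold arbitrarily correlated private signals which determine their own costs and distributions. We require the success probabilities to be conditionally independent, and each conditional distribution function $F$ to be inelastic, meaning that $F(x)/x$ is nonincreasing. Under these assumptions, equal cost sharing makes the unique equilibrium socially optimal among strategies without communication. For costs bounded away from zero, we also prove that cyclic best responses converge. Finally, we show that inelasticity is necessary if identical servers on one channel are to have a unique equilibrium at every cost, and that the matroid property is necessary if uniqueness is to hold for all costs and all uniform distributions on intervals $[0,b_i]$.
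\end{abstract}

\section{Introduction}
\noindent Relays in a wireless network and staff on call face a similar decision. Being available is costly, the benefit of completed work is shared, and each of them knows its own chance of success better than its colleagues do. A manager who wants to predict or regulate such a system needs to know whether the resulting game has a single equilibrium. Fackrell, Li, Taylor and Wang \cite{FLTW}, correcting an analysis of Guglielmi and Badia \cite{GB}, showed that it does for two identical servers with uniformly distributed success probabilities. Their proof intersects two explicit best response curves, which is not practical when there are many unequal servers, several jobs, or correlated information. We show instead that, when the servers are substitutes and their distributions are inelastic, the expected reward is a concave function of the probabilities with which they are inactive. Uniqueness is then derived from concavity.

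Section 2 sets out the model and compares our results with earlier ones. Section 3 collects the tools that we need. Section 4 contains the main result, Theorem \ref{main}, and its consequences for best response dynamics and social welfare. Sections 5 and 6 prove converses, for the distributions and for the constraint on the channels respectively, and Section 7 concludes.

\section{The strategic server system of Fackrell, Li, Taylor and Wang}
\noindent In the system of \cite{FLTW}, server $i\in\{1,2\}$ observes its own probability $p_i$ of transmitting successfully. It then chooses to be {\it active} ($a_i=1$), at cost $c$, or {\it inactive} ($a_i=0$). The best active server transmits, and a success is worth 1 to everyone. Server $i$'s expected payoff is therefore $\max\{a_1p_1,a_2p_2\}-ca_i$.

We extend this to a set $N=\{1,\dots,n\}$ of $n\ge2$ servers in a random {\it environment} $\omega$. Server $i$ observes $p_i$ and a {\it signal} $\theta_i=\theta_i(\omega)$. The environment and signals take values in standard Borel spaces, all functions are assumed measurable, and the joint distribution of the signals is arbitrary. Given $\omega$, the $p_i$ are independent, and $p_i$ has a distribution function $F_i=F_i(\cdot\mid\theta_i)$ which depends only on $\theta_i$. The cost of being active is $c_i=c_i(\theta_i)>0$, with $\EX c_i<\infty$. To include auctions, we allow $p_i$ to take any value in $[0,\infty)$, provided that $\EX p_i<\infty$. The payoff to server $i$ is
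\begin{equation}\label{payoff}
R_\omega(a_1p_1,\dots,a_np_n)-c_ia_i ,
\end{equation}
where $R_\omega:[0,\infty)^n\to[0,\infty)$ is the common {\it reward}. A {\it strategy} specifies the probability of being active as a function of $(p_i,\theta_i)$, and strategies which agree almost surely are identified. A {\it Nash equilibrium} is a profile of strategies, each of which maximises its server's expected payoff given the others.

Write $x_S$ for the vector obtained from $x$ by setting the coordinates outside $S$ to zero, and $S+i$, $S-i$ for $S\cup\{i\}$, $S\setminus\{i\}$. We use three assumptions, each for almost every $\omega$. The first is in force throughout.
\begin{itemize}
\item[(R1)] $R_\omega(0)=0$, and $R_\omega$ is nondecreasing, convex and 1-Lipschitz in each variable separately.
\item[(R2)] The servers are {\it gross substitutes}. That is, for every $x$, the set function $f(S)=R_\omega(x_S)$ has the following exchange property, also called M$^\natural$-concavity. For all $A,B\subseteq N$ and $i\in A\setminus B$, there is $Z\subseteq B\setminus A$ with $|Z|\le1$ and
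\begin{equation}\label{exchange}
f(A)+f(B)\le f\big((A-i)\cup Z\big)+f\big((B\setminus Z)+i\big).
\end{equation}
\item[(F)] For each $i$, $F_i$ is continuous at $c_i$ and $F_i(x)/x$ is nonincreasing on $[c_i,\infty)$.
\end{itemize}
We call a distribution function $F$ {\it inelastic} if $F(x)/x$ is nonincreasing on $(0,\infty)$. Inelastic distributions satisfy (F) at every cost, and they include all those which are concave on $[0,\infty)$. The $p_i$ need not be unconditionally independent. For example, $p_i$ may be uniform on $[0,\theta_i]$, where the $\theta_i\in(0,1]$ are dependent in any way.

Our main example of a reward has a finite set of channels, and a family $\cI$ of sets of channels which can be used simultaneously. Server $i$ succeeds on channel $k$ with probability $w_{ik}p_i$, where $w_{ik}\in[0,1]$. Active servers are matched to channels so as to maximise the expected number of successes, so that
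\begin{equation}\label{rado}
R(x)=\max\Big\{\sum_{(i,k)\in\mu}w_{ik}x_i:\ \mu\text{ is a matching whose set of channels is in }\cI\Big\}.
\end{equation}
Both $w$ and $\cI$ may depend on $\omega$. We take $\cI$ to be nonempty and closed under subsets. It is a {\it matroid} if, whenever $I,J\in\cI$ and $|I|<|J|$, some $j\in J\setminus I$ has $I+j\in\cI$. The reward (\ref{rado}) always satisfies (R1). For a matroid $\cI$ and any edge weights, the maximum weight of such a matching using only servers in $S$ is a {\it Rado valuation} of $S$, and every Rado valuation satisfies (\ref{exchange}) \cite[Lemma 2.5]{GHV}. Hence (R2) holds when $\cI$ is a matroid. A single channel with unit weights gives $R(x)=\max_ix_i$.

A server's gain from being active is its marginal contribution to $R$, less its cost. This is also the payoff of a truthful bidder who pays to enter a Vickrey--Clarke--Groves auction. In particular, the single channel game has the same best responses as entry into a second-price auction with participation costs, a type of model which goes back to Samuelson \cite{Sam}. The closest earlier results therefore come from both literatures.
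\begin{itemize}
\item For two independent uniform servers with a common cost, \cite[Theorem 5.1]{FLTW} states that the only equilibrium has both thresholds equal to $\sqrt c$. A remark at the end of \cite[Section 5]{FLTW} asserts uniqueness for every common distribution.
\item Tan and Yilankaya \cite{TY} proved that identical bidders have a unique threshold equilibrium when $F$ is concave, and several when $F$ is strictly convex. They also treated a special asymmetric case.
\item Cao, Tan, Tian and Yilankaya \cite{CTTY} made the costs private, with types independent across bidders. They proved existence, and gave sufficient conditions for uniqueness involving the density of the costs and the concentration of the values.
\item Esp\'in-S\'anchez, Parra and Wang \cite{EPW} gave sufficient conditions for uniqueness in general entry games with one-dimensional private information, using an ordering of the players by strength.
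\end{itemize}
Inelasticity, in the form $xF'(x)\le F(x)$, is a familiar condition in this work on auctions. To our knowledge, it has been shown to suffice on its own only for a single item and independent types, with bidders who are identical, fall into two groups, or are suitably ordered. We remove these restrictions, and organise our results into three cases.
\begin{itemize}
\item In Case A, (R1), (R2) and (F) hold. We prove that there is exactly one Nash equilibrium. No symmetry, ordering or differentiability is needed, there may be many channels, and the signals and private costs may be correlated. If $p_i\le1$ and the costs are bounded away from zero, cyclic best responses converge to the equilibrium. If the $F_i$ are inelastic, equal cost sharing makes the equilibrium socially optimal among strategies without communication.
\item In Case B, $n$ independent and identical servers share one channel. The equilibrium is unique at every cost if and only if $F$ is inelastic. This gives the exact range of validity of the remark in \cite{FLTW}.
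\item In Case C, each server has its own channel, and the $p_i$ are independent and uniform on intervals $[0,b_i]$. The equilibrium is unique for all $b_i$ and all costs if and only if $\cI$ is a matroid.
\end{itemize}

\section{Preliminaries}
Let $Q_i(v)=\inf\{x\ge0:F_i(x)\ge v\}$ for $0<v<1$, so that $Q_i(v)\le x$ exactly when $v\le F_i(x)$. We can write $p_i=Q_i(u_i)$, where the {\it ranks} $u_i$ are uniform on $(0,1)$ and independent of each other and of $\omega$. Allowing a strategy to depend on $u_i$ amounts only to private randomisation at the atoms of $F_i$. A {\it rank threshold} $q_i=q_i(\theta_i)\in[0,1]$ is the strategy of being active exactly when $u_i>q_i$. Thus $q_i$ is the conditional probability of being inactive.

Put $\ell_i=F_i(c_i)$. Under (F), $\ell_i>0$ and $F_i$ has no atom in $[c_i,\infty)$. For $v\in(\ell_i,1)$ we then have $Q_i(v)>c_i$ and $F_i(Q_i(v))=v$. It follows that, for any nondecreasing convex $g$ with $g(0)=0$,
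\begin{equation}\label{star}
\frac{g(Q_i(v))}{v}=\frac{g(Q_i(v))}{Q_i(v)}\cdot\frac{Q_i(v)}{F_i(Q_i(v))}\quad\text{is nondecreasing on }(\ell_i,1).
\end{equation}

Let $X=(a_1p_1,\dots,a_np_n)$ and $\Delta_i^tR(x)=R(t,x_{-i})-R(0,x_{-i})$. Given the strategies of the other servers, define
\[
G_i(t)=\EX[\Delta_i^tR_\omega(X)\mid\theta_i],\qquad p_i^*=\inf\{t:G_i(t)\ge c_i\},
\]
with the conventions $\inf\emptyset=\infty$ and $F_i(\infty)=1$. The following lemma is the usual threshold argument, as in \cite{FLTW,TY}.

\begin{lemma}\label{br}
The rank threshold $q_i=F_i(p_i^*)$ is a best response, and $q_i\ge\ell_i$. We have $G_i(Q_i(v))>c_i$ for $v>q_i$, and $G_i(Q_i(v))\le c_i$ for $v<q_i$. Under {\rm(F)}, there is no other best response.
\end{lemma}
\begin{pf}
Since $u_i$ is independent of $(\omega,X_{-i})$, the conditional gain from being active is $G_i(p_i)-c_i$. By (R1), $G_i$ is continuous, nondecreasing and convex, with $0\le G_i(t)\le t$. Hence $p_i^*\ge c_i$, and the gain is negative for $p_i<p_i^*$, zero at $p_i^*$, and positive for $p_i>p_i^*$. The last event is $\{u_i>q_i\}$. Under (F), the event $\{p_i=p_i^*\}$ has probability zero.
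\end{pf}

The {\it potential} of a strategy profile is
\[
\Phi=\EX\Big[R_\omega(X)-\sum_{i\in N}c_ia_i\Big].
\]
A unilateral deviation changes $\Phi$ and the deviator's expected payoff by the same amount \cite{MS}. For auctions, this observation underlies Stegeman's theorem that an efficient equilibrium exists \cite{Ste}. For fixed $\omega$ and $q\in[0,1]^n$, let $\EX_q$ denote expectation over the ranks alone, with $X_i=Q_i(u_i)\mathbf 1\{u_i>q_i\}$, and put
\[
\Psi_\omega(q)=\EX_qR_\omega(X).
\]
For almost every $\omega$, this is continuous in $q$ and bounded by $\sum_i\int_0^1Q_i$, which has finite mean. A profile $q$ of rank thresholds has potential
\begin{equation}\label{pot}
\Phi(q)=\EX\Big[\Psi_\omega(q)-\sum_ic_i(1-q_i)\Big].
\end{equation}

Fix $\omega$. Changing $q_i$ to $q_i'$ subtracts the signed measure $\int_{q_i}^{q_i'}(\delta_{Q_i(v)}-\delta_0)\,dv$ from the law of $X_i$, where $\delta_t$ is the unit mass at $t$ and integrals are oriented. Expanding the product of these laws gives
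\begin{equation}\label{expand}
\Psi_\omega(q')-\Psi_\omega(q)=\sum_{\emptyset\ne A\subseteq N}T_A,\qquad
T_A=(-1)^{|A|}\int\EX_q\Big[\Big(\prod_{i\in A}\Delta_i^{Q_i(v_i)}\Big)R_\omega(X)\Big]\prod_{i\in A}dv_i,
\end{equation}
where each $v_i$ runs from $q_i$ to $q_i'$. In particular $T_{\{i\}}=\Psi_\omega(q_i',q_{-i})-\Psi_\omega(q)$. By (R1), for any $i\in A$,
\begin{equation}\label{bound}
|T_A|\le2^{|A|-1}\Big|\int_{q_i}^{q_i'}Q_i(v)\,dv\Big|\prod_{j\in A-i}|q_j'-q_j|.
\end{equation}

Our last tool concerns second differences of set functions. Dughmi, Roughgarden and Yan \cite[Claim 4.5]{DRY} proved its first assertion for sums of matroid rank functions, and used it to show that a rounding scheme has concave expected value. Our concavity proof adapts that idea. The tree-like structure of second differences under gross substitutes is also known \cite{RGP,HM}. We give a proof because we need the case of equality.

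\begin{lemma}\label{matrix}
Let $f$ be a nondecreasing set function satisfying {\rm(\ref{exchange})}, let $S\subseteq N$, and put
\[
M_{ij}=f(S+i)+f(S+j)-f(S+i+j)-f(S),\qquad i,j\notin S,
\]
so that $M_{ii}=f(S+i)-f(S)$. Then $h^TMh\ge0$ for all $h$. If $h^TMh=0$ and $h_iM_{ii}\neq0$, then there is $j$ with $h_ih_j<0$ and $M_{jj}=M_{ii}$.
\end{lemma}
\begin{pf}
Monotonicity gives $M_{ii}\ge0$ and $M_{ij}\le M_{ii}$. For distinct indices, apply (\ref{exchange}) with $A=S+i+j$. Taking $B=S$ gives $M_{ij}\ge0$, and taking $B=S+k$ gives $M_{ij}\ge\min\{M_{ik},M_{jk}\}$. So for each $r>0$, the relation $M_{ij}\ge r$ is an equivalence relation on $\{i:M_{ii}\ge r\}$. Let $\mathcal P_r$ be its set of classes, and write $h(C)=\sum_{j\in C}h_j$. Then
\[
h^TMh=\int_0^\infty\sum_{C\in\mathcal P_r}h(C)^2\,dr\ge0 .
\]
The integrand is a left-continuous step function. If the integral vanishes, then $h(C)=0$ for every $r>0$ and every $C\in\mathcal P_r$. Take $r=M_{ii}>0$, and let $C$ be the class of $i$. The set $C'=\{j\in C:M_{jj}>r\}$ is a union of classes of $\mathcal P_{r'}$ for $r'$ slightly larger than $r$. Hence $h(C\setminus C')=0$. Since $i\in C\setminus C'$, this set contains the required $j$.
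\end{pf}

\section{Case A: Substitutable servers with inelastic distributions}
In this section (R1), (R2) and (F) hold. We first prove that the potential is concave in the rank thresholds. We then identify the equilibrium, show how the servers can reach it, and consider social welfare.

\subsection{Concavity of the potential in Case A}
Let $e_i$ be the $i$th unit vector, so that $R(te_i)$ is the reward earned by server $i$ alone. Theorem \ref{concave} says that $\Psi_\omega$ is concave, and strictly so except in directions which affect only servers that would earn nothing.

\begin{theorem}\label{concave}
Fix an $\omega$ for which {\rm(R1)}, {\rm(R2)} and {\rm(F)} hold and the $Q_i$ are integrable. Then $\Psi_\omega$ is concave on $\prod_i[\ell_i,1]$. If it is affine on the segment joining two points $q^0,q^1$ of this box, then $R_\omega(Q_i(v)e_i)=0$ for every $i$ and every $v$ strictly between $q_i^0$ and $q_i^1$.
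\end{theorem}
\begin{pf}
We drop the subscript $\omega$. Given $q^0,q^1$ in the box, put
\[
d=q^1-q^0,\qquad D=\{i:d_i\ne0\},\qquad q^\lambda=q^0+\lambda d,\qquad\psi(\lambda)=\Psi(q^\lambda).
\]
Fix $\lambda\in(0,1)$ and write $q=q^\lambda$. Every $q_i$ is positive, and $\ell_i<q_i<1$ for $i\in D$. Define the continuous functions
\[
g_i(s)=\EX_q\Delta_i^sR(X),\qquad g_{ij}(s,s')=-\EX_q\Delta_i^s\Delta_j^{s'}R(X)\quad(i\ne j),
\]
and, for $t\in[0,\infty)^D$, let
\[
B_\lambda(t)=\sum_{i\in D}\frac{d_i^2}{q_i}\,g_i(t_i)+\sum_{i,j\in D,\ i\ne j}d_id_j\,g_{ij}(t_i,t_j).
\]

First we show that $B_\lambda(t)\ge0$. Let $S=\{i:u_i>q_i\}$ be the random set of active servers. Put $y_i=Q_i(u_i)$ for $i\in S$, $y_i=t_i$ for $i\in D\setminus S$, and $y_i=0$ otherwise. Let $M$ be the matrix of Lemma \ref{matrix} for the set function $A\mapsto R(y_A)$ and the set $S$. For distinct $i,j\in D\setminus S$,
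\[
M_{ii}=\Delta_i^{t_i}R(X),\qquad M_{ij}=-\Delta_i^{t_i}\Delta_j^{t_j}R(X).
\]
The first right-hand side does not depend on $u_i$, and the second does not depend on $(u_i,u_j)$. The events $\{i\notin S\}$ and $\{i,j\notin S\}$ have probabilities $q_i$ and $q_iq_j$. With $h_i=d_i/q_i$, it follows that
\begin{equation}\label{psd}
B_\lambda(t)=\EX_q\Big[\sum_{i,j\notin S}h_ih_jM_{ij}\Big]\ge0 .
\end{equation}

Next we bound the second differences of $\psi$. For $i\in D$, let $t_i^\pm=\lim_{\eps\downarrow0}Q_i(q_i\pm\eps d_i)$. Apply (\ref{expand}) with $q'=q\pm\eps d$ for small $\eps>0$. Only sets $A\subseteq D$ contribute. By (\ref{star}), whichever way the integral is oriented,
\[
-T_{\{i\}}=\int_{q_i}^{q_i\pm\eps d_i}g_i(Q_i(v))\,dv\ge\frac{g_i(t_i^\pm)}{q_i}\int_{q_i}^{q_i\pm\eps d_i}v\,dv
=g_i(t_i^\pm)\Big(\pm\eps d_i+\frac{\eps^2d_i^2}{2q_i}\Big).
\]
Continuity of $g_{ij}$ gives $T_{\{i,j\}}=-\eps^2d_id_j\,g_{ij}(t_i^\pm,t_j^\pm)+o(\eps^2)$. The remaining terms are $O(\eps^3)$ by (\ref{bound}), because $Q_i$ is bounded near $q_i$. Therefore
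\[
\psi(\lambda\pm\eps)\le\psi(\lambda)\mp\eps\sum_{i\in D}d_i\,g_i(t_i^\pm)-\frac{\eps^2}{2}B_\lambda(t^\pm)+o(\eps^2).
\]
Since $g_i$ and $Q_i$ are nondecreasing, $d_i(g_i(t_i^+)-g_i(t_i^-))\ge0$. Adding the two inequalities, we obtain
\begin{equation}\label{second}
\limsup_{\eps\downarrow0}\frac{\psi(\lambda+\eps)+\psi(\lambda-\eps)-2\psi(\lambda)}{\eps^2}\le-\frac{B_\lambda(t^+)+B_\lambda(t^-)}{2}\le0
\end{equation}
for every $\lambda\in(0,1)$. This implies that the continuous function $\psi$ is concave. Indeed, suppose that $\psi$ fell below its chord $\chi$ over some interval $[\alpha,\beta]$. For small $\eta>0$, the function $\psi(\lambda)-\chi(\lambda)+\eta(\lambda-\alpha)(\beta-\lambda)$ would have an interior minimum on $[\alpha,\beta]$. At that point the left side of (\ref{second}) would be at least $2\eta$.

Finally, suppose that $\psi$ is affine, and put $m_i(\lambda)=R(Q_i(q_i^\lambda)e_i)$ for $i\in D$. By (\ref{star}), $R(Q_i(v)e_i)$ is strictly increasing in $v\in(\ell_i,1)$ wherever it is positive. Hence, if $d_id_j<0$, the tie $m_i(\lambda)=m_j(\lambda)>0$ occurs for at most one $\lambda$. So for all but countably many $\lambda$ there is no such tie, and $Q_i$ is continuous at $q_i^\lambda$ for each $i\in D$.

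For such a $\lambda$, (\ref{second}) forces $B_\lambda(t)=0$, where $t_i=Q_i(q_i^\lambda)$. The event $S=\emptyset$ has probability $\prod_iq_i^\lambda>0$. On this event $M$ is a deterministic matrix with $M_{ii}=m_i(\lambda)$ for $i\in D$, and (\ref{psd}) shows that $h^TMh=0$. As there are no ties, Lemma \ref{matrix} gives $m_i(\lambda)=0$ for all $i\in D$. By monotonicity, this extends to every $\lambda\in(0,1)$.
\end{pf}

\subsection{Nash equilibrium strategy in Case A}
That a smooth concave potential is maximised at every equilibrium is a classical principle, due to Radner \cite{Rad} for teams and Neyman \cite{Ney} for potential games, and developed for Bayesian games by Ui \cite{Ui}. Our potential need not be smooth or strictly concave, so we give the argument in full.

\begin{theorem}\label{main}
Under {\rm(R1)}, {\rm(R2)} and {\rm(F)}, the game {\rm(\ref{payoff})} has exactly one Nash equilibrium among all pure and mixed strategies. In this equilibrium, server $i$ is active exactly when $p_i$ exceeds a threshold $p_i^*(\theta_i)$. The equilibrium is the unique maximiser of $\Phi$ over all strategy profiles.
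\end{theorem}
\begin{pf}
Let $K$ be the set of profiles of rank thresholds with $\ell_i\le q_i(\theta_i)\le1$. It is a closed, bounded and convex set in the Hilbert space of square integrable random vectors, and hence is weakly compact. By (\ref{pot}) and Theorem \ref{concave}, $\Phi$ is concave on $K$. By dominated convergence it is continuous in norm. It is therefore weakly upper semicontinuous, and attains its maximum over $K$ at some $q^*$.

By Lemma \ref{br}, replacing one component of $q^*$ by a best response keeps the profile in $K$, so $q^*$ is an equilibrium. Moreover, replacing the components of an arbitrary profile by best responses, one at a time, never lowers $\Phi$ and ends in $K$. So $q^*$ maximises $\Phi$ over all profiles. Every maximiser is an equilibrium, and it remains to prove that there is no other equilibrium.

Let $q\in K$ and $d=q^*-q$. Concavity gives $\Phi(q^*)-\Phi(q)\le\eps^{-1}(\Phi(q+\eps d)-\Phi(q))$ for $0<\eps\le1$. In (\ref{expand}) with $q'=q+\eps d$, the terms with $|A|\ge2$ have $\EX|T_A|=o(\eps)$, by (\ref{bound}) and dominated convergence. Since the costs in (\ref{pot}) are affine in $q$,
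\begin{equation}\label{gap}
\Phi(q^*)-\Phi(q)\le\liminf_{\eps\downarrow0}\frac1\eps\sum_i\big[\Phi(q_i+\eps d_i,q_{-i})-\Phi(q)\big].
\end{equation}

Now define
\[
\Gamma_\omega(q)=\Psi_\omega\Big(\frac{q+q^*}{2}\Big)-\frac{\Psi_\omega(q)+\Psi_\omega(q^*)}{2},\qquad
L_\omega(q)=\sum_i\Big|\int_{q_i}^{q_i^*}R_\omega(Q_i(v)e_i)\,dv\Big| .
\]
A concave function which meets its chord at the midpoint is affine. So Theorem \ref{concave} and the maximality of $q^*$ give
\begin{equation}\label{mid}
\Gamma_\omega(q)\ge0,\qquad \Gamma_\omega(q)=0\ \Longrightarrow\ L_\omega(q)=0,\qquad
\EX\Gamma_\omega(q)\le\tfrac12\big(\Phi(q^*)-\Phi(q)\big).
\end{equation}
Suppose that each $q_i$ is a best response to some profile. Taking $A=N$ and $B=\emptyset$ in (\ref{exchange}) shows that $\Delta_i^tR_\omega(x)\le R_\omega(te_i)$. Applying Lemma \ref{br} to the smaller of $q_i$ and $q_i^*$, we get $\EX[R_\omega(Q_i(v)e_i)\mid\theta_i]\ge c_i$ for all $v>\min\{q_i,q_i^*\}$. Both thresholds are functions of $\theta_i$, so
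\begin{equation}\label{dist}
\EX L_\omega(q)\ge\sum_i\EX\big[c_i\,|q_i-q_i^*|\big].
\end{equation}

By Lemma \ref{br}, any equilibrium is a profile $q\in K$. Each bracket in (\ref{gap}) is then at most zero, so $\Phi(q)=\Phi(q^*)$. By (\ref{mid}), $L_\omega(q)=0$ almost surely. Since $c_i>0$, (\ref{dist}) gives $q=q^*$ almost surely.
\end{pf}

As an example, take $n$ independent servers, uniform on $[0,1]$, with a common cost $c\in(0,1)$ and $m<n$ channels of unit weight which can all be used together. If the other servers use the threshold $p^*$, a server with $p_i=p^*$ adds $p^*$ to the reward when fewer than $m$ of them are active, and nothing otherwise. So in the only equilibrium, every threshold is the root in $(0,1)$ of
\[
p^*\sum_{j=0}^{m-1}\binom{n-1}{j}(1-p^*)^j(p^*)^{n-1-j}=c .
\]
For $n=2$ and $m=1$ this is the threshold $\sqrt c$ of \cite{FLTW}.

We add two remarks. First, a mediator who sends the servers correlated messages, independent of $(\omega,p_1,\dots,p_n)$, cannot create another equilibrium. The messages can be absorbed into the signals, and $q^*$ is still an equilibrium of the enlarged game, so it is the only one. Second, suppose that the $F_i$ are continuous, and that every best response threshold of server $i$ lies in an interval $[\alpha_i,\beta_i]$ with $F_i(\alpha_i)>0$. Then $F_i(x)/x$ need only be nonincreasing on that interval, because the proofs apply with $[F_i(\alpha_i),F_i(\beta_i)]$ in place of $[\ell_i,1]$.

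\subsection{Best response dynamics in Case A}
Starting from any profile, let servers $1,\dots,n$ switch in turn to their best responses. We call this a {\it round}, and write $q^{(k)}$ for the profile after $k$ rounds. The estimate below follows the standard analysis of block coordinate methods, as in \cite{BT}.

\begin{theorem}\label{dynamics}
Assume {\rm(R1)}, {\rm(R2)} and {\rm(F)}, and that $p_i\le1$ and $c_i\ge c_0$ for all $i$, where $c_0\in(0,1]$ is a constant. Let $q^*$ be the equilibrium. Then, for $k\ge1$,
\[
\Phi(q^*)-\Phi(q^{(k)})\le\frac{4n^3}{3c_0k},
\]
and $\EX|q_i^{(k)}-q_i^*|\to0$ for every $i$.
\end{theorem}
\begin{pf}
Let $\rho_k=\Phi(q^*)-\Phi(q^{(k)})$. For $k\ge1$, the profiles $q=q^{(k)}$ and $q'=q^{(k+1)}$ lie in $K$. When server $i$ moves from $q_i$ to $q_i'$, the potential rises by $\EX\int_{q_i'}^{q_i}(G_i(Q_i(v))-c_i)\,dv$. By Lemma \ref{br} and (\ref{star}), $G_i(Q_i(v))$ is at least $c_iv/q_i'$ for $q_i'<v<1$, and at most $c_iv/q_i'$ for $\ell_i<v<q_i'$. Since $c_i/q_i'\ge c_0$, summing over the round gives
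\begin{equation}\label{rise}
\rho_k-\rho_{k+1}\ge\frac{c_0}{2}\sum_i\EX(q_i-q_i')^2 .
\end{equation}

Next apply (\ref{gap}) at $q'$. The $i$th bracket would be at most zero if the servers $j>i$ still used $q_j$. Given $\omega$, their moves change $X_{-i}$ with probability at most $\sum_{j>i}|q_j-q_j'|$. Also $0\le\Delta_i^tR_\omega\le1$ for $t\le1$, and $|d_i|\le1$. So the bracket is at most $\eps\sum_{j>i}\EX|q_j-q_j'|$, and
\[
\rho_{k+1}\le\sum_j(j-1)\EX|q_j-q_j'|.
\]
With $\kappa=2n^3/(3c_0)$, the Cauchy--Schwarz inequality and (\ref{rise}) now give $\rho_{k+1}^2\le\kappa(\rho_k-\rho_{k+1})$.

In a profile from $K$, an active server has $c_i\le p_i\le1$. Hence $|\Phi|\le n$ on $K$, and $\rho_1\le2n\le2\kappa$. If $\rho_{k+1}>2\kappa/(k+1)$, then
\[
\rho_k\ge\rho_{k+1}+\frac{\rho_{k+1}^2}{\kappa}>\frac{2\kappa(k+3)}{(k+1)^2}\ge\frac{2\kappa}{k}.
\]
By induction, $\rho_k\le2\kappa/k$ for all $k$.

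By (\ref{mid}), every subsequence has a further subsequence along which $\Gamma_\omega(q^{(k)})\to0$ almost surely. For fixed $\omega$, the functions $\Gamma_\omega$ and $L_\omega$ are continuous on the compact box $\prod_i[\ell_i,1]$, and $L_\omega$ vanishes wherever $\Gamma_\omega$ does. So $L_\omega(q^{(k)})\to0$ almost surely along this subsequence. Since $L_\omega\le n$, it follows that $\EX L_\omega(q^{(k)})\to0$ along the whole sequence, and (\ref{dist}) completes the proof.
\end{pf}

\subsection{Social welfare of substitutable servers without communication}
The {\it social welfare} $S_O=\EX[nR_\omega(X)-\sum_ic_ia_i]$ is the sum of the expected payoffs. Suppose that the manager can verify the costs, and requires every other server to pay $c_i/n$ to server $i$ whenever $i$ is active. For two identical servers, this is the regulation proposed in \cite[Section 5.2]{FLTW}.

\begin{theorem}\label{welfare}
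Assume {\rm(R1)} and {\rm(R2)}, and that every $F_i$ is inelastic. The regulated game has exactly one Nash equilibrium, which is the unique maximiser of $S_O$ over all strategy profiles. If also $p_i\le1$ and $c_i\ge c_0$ with $c_0\in(0,1]$, then $k$ rounds of best responses bring $S_O$ to within $4n^5/(3c_0k)$ of its maximum.
\end{theorem}
\begin{pf}
After regulation, every server's payoff is $R_\omega(X)-\sum_jc_ja_j/n$. The best responses are thus those of the game (\ref{payoff}) with costs $c_i/n$. That game satisfies (F) and has potential $S_O/n$, so Theorems \ref{main} and \ref{dynamics} give the result.
\end{pf}

Giving the servers finer signals about $\omega$, for example by disclosing their costs to each other, preserves these assumptions and enlarges the strategy sets. It therefore preserves uniqueness, and cannot reduce the equilibrium welfare of the regulated game. Disclosing the $p_i$ themselves is different, and can produce many equilibria \cite[Theorem 6.1]{FLTW}.

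\section{Case B: Identical servers with a general distribution}
In this section and the next, the environment is constant. Then $\Phi$ is a continuous function on $[0,1]^n$. By Lemma \ref{br}, any point where it attains its maximum is an equilibrium, whether or not (R2) and (F) hold.

For smooth distributions, the tendency of elasticity to produce asymmetric equilibria is known from the auction literature \cite{TY,CTTY}. Theorem \ref{dist-iff} puts this in an exact form, allowing atoms and gaps in the support.

\begin{theorem}\label{dist-iff}
Fix $n\ge2$. Let $R(x)=\max_ix_i$, and let the $p_i$ be independent with a common distribution function $F$ on $[0,1]$. The equilibrium is unique for every common cost $c\in(0,1)$ if and only if $F$ is inelastic.
\end{theorem}
\begin{pf}
Sufficiency follows from Theorem \ref{main}. Suppose that $F$ is not inelastic, and let $Q$ be its quantile function. If $Q(v)/v$ were nondecreasing, then for $s,v\in(0,1)$ with $v\le F(x)$ we would have $Q(sv)\le sQ(v)\le sx$, and so $sv\le F(sx)$. This would give $F(sx)\ge sF(x)$ for all $x$, which is inelasticity. Hence there are $0<\alpha<\beta<1$ with $Q(\alpha)/\alpha>Q(\beta)/\beta$.

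In particular $Q(\alpha)>0$. Lebesgue's theorem on monotone functions, applied to $\log Q$, gives
\[
\int_\alpha^\beta\frac{Q'(v)}{Q(v)}\,dv\le\log\frac{Q(\beta)}{Q(\alpha)}<\int_\alpha^\beta\frac{dv}{v}.
\]
So there is $z\in(\alpha,\beta)$ at which $Q$ is differentiable and $zQ'(z)<Q(z)$. Put $c=z^{n-1}Q(z)\in(0,1)$ and $q=(z,\dots,z)$. Against this profile $G_i(Q(z))=c$. Since $G_i\circ Q$ is nondecreasing, $q$ is an equilibrium.

For any rank thresholds $r$, the probability that no active server has rank above $v$ is $H_r(v)=\prod_i\max\{v,r_i\}$. Hence $\Psi(r)=\int_0^1Q(v)H_r'(v)\,dv$. Let $r=(z-\eps,z+\eps,z,\dots,z)$, which has the same expected total cost as $q$. The function $H_r'-H_q'$ vanishes outside $[z-\eps,z+\eps]$. It equals $z^{n-1}+O(\eps)$ on the left half of this interval and $-z^{n-1}+O(\eps)$ on the right half, and its integral is $H_q(0)-H_r(0)=z^{n-2}\eps^2$. Expanding $Q$ to first order at $z$, we find
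\[
\Phi(r)-\Phi(q)=z^{n-2}\big(Q(z)-zQ'(z)\big)\eps^2+o(\eps^2),
\]
which is positive for small $\eps$. A maximiser of $\Phi$ is therefore a second equilibrium, with a larger potential than $q$.
\end{pf}

For an explicit instance, take $n=2$, $F(x)=x^2$ and $c=1/2$. If server 2 is never active, server 1 uses the threshold $1/2$. Server 2 could then add at most $1-\int_{1/2}^12x^2\,dx=5/12<c$ to the expected reward. So this profile and its mirror image are both equilibria. This agrees with \cite{TY}, and shows that the remark in \cite{FLTW} needs a hypothesis on $F$.

\section{Case C: Uniform servers with a general constraint}
Now each server has its own channel, and $\cI$ lists the sets of servers which can transmit together. We show that any failure of the matroid property can be detected using uniform distributions alone.

\begin{theorem}\label{matroid-iff}
Let $\cI$ be a family of subsets of $N$ which is closed under subsets and contains every singleton, and let $R(x)=\max_{I\in\cI}\sum_{i\in I}x_i$. Let the $p_i$ be independent and uniform on $[0,b_i]$. The equilibrium is unique for all $b\in(0,1]^n$ and all costs $(c_1,\dots,c_n)\in(0,1)^n$ if and only if $\cI$ is a matroid.
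\end{theorem}
\begin{pf}
This reward is (\ref{rado}) with $w$ the identity matrix, so sufficiency follows from Theorem \ref{main}. Conversely, assume that the equilibrium is always unique.

We first show that $\Psi$ is concave for every $b$. Given $q\in(0,1)^n$, put $c_i=\EX_q\Delta_i^{b_iq_i}R(X)$. Then $c_i\le b_iq_i<1$. Also $c_i>0$, because all the other servers are inactive with positive probability. With these costs $q$ is an equilibrium, and so by uniqueness it maximises $\Phi$. That is,
\[
\Psi(r)\le\Psi(q)-\sum_ic_i(r_i-q_i)\qquad\text{for all }r\in[0,1]^n.
\]
Thus at every interior point, $\Psi$ is touched by an affine upper bound. It is therefore concave on the open cube and, by continuity, on the closed cube.

Suppose that $\cI$ is not a matroid. Choose $I,J\in\cI$ with $|I|<|J|$ and $I+j\notin\cI$ for all $j\in J\setminus I$, and with $|I\setminus J|$ as small as possible. Since $\cI$ is closed under subsets, $I\setminus J$ is not empty. Label one of its elements 3, and let $S=I-3$. By minimality, $S$ can be augmented from $J$ twice in succession, by elements which we label 1 and 2. Then
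\[
S+1+2\in\cI,\qquad S+3\in\cI,\qquad S+1+3\notin\cI,\qquad S+2+3\notin\cI .
\]

Take $b_1=b_2=b_3=\beta$, and $b_i=1$ otherwise. Fix $q_i=0$ for $i\in S$, and $q_i=1$ for $i\notin S\cup\{1,2,3\}$. The quantity $R(X)-\sum_{i\in S}p_i$ always lies in $[0,3\beta]$. With probability $1-O(\beta)$, every $i\in S$ has $p_i>3\beta$. In that event every optimal set contains $S$, and the quantity equals $\max\{X_1+X_2,X_3\}$. So as $\beta\downarrow0$, the concave function $(\Psi-|S|/2)/\beta$ of $(q_1,q_2,q_3)$ converges pointwise to
\[
\Psi_0=\EX\max\{Z_1+Z_2,Z_3\},\qquad Z_i=u_i\mathbf 1\{u_i>q_i\}.
\]
Hence $\Psi_0$ is concave. However, with $y_i=1-q_i$,
\[
\Psi_0=\sum_{i=1}^3\EX Z_i-\EX\min\{Z_1+Z_2,Z_3\}=\sum_{i=1}^3\Big(y_i-\frac{y_i^2}{2}\Big)-(y_1+y_2)y_3+O(|y|^3).
\]
The average of its values at $y=(2\eta,2\eta,0)$ and $y=(0,0,2\eta)$ is $3\eta-3\eta^2$. Its value at their midpoint is $3\eta-\frac72\eta^2+O(\eta^3)$. This contradicts concavity for small $\eta$.
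\end{pf}

\section{Conclusion}
We have shown that the uniqueness found in \cite{FLTW} for two uniform servers holds for any number of unequal servers under (R1), (R2) and (F), including systems with many channels and correlated private signals. For inelastic distributions, equal cost sharing then leads to the best social welfare attainable without communication. Cases B and C show that neither inelasticity nor the matroid property can be weakened in the families of games considered there.

The converses concern uniqueness across all costs, and a particular game may have a unique equilibrium without satisfying our assumptions. Also, the success probabilities in our model are dependent only through signals which their owners observe. It would be interesting to find conditions for uniqueness when the $p_i$ are dependent and each server observes nothing but its own $p_i$.

\end{document}
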